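# Two-Stage Subspace Pursuit Approaches the “k+1” Bound Exponentially Fast in the Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many Gaussian measurements the Two-stage orthogonal Subspace Matching Pursuit (TSMP) of Kim and Chung needs to recover a signal matrix of rank $r$ with $k$ nonzero rows out of $n$. Their guarantee requires order $k^2\ln n$ measurements. We prove that, for every row-nondegenerate signal,
$$m\ \ge\ k+C\ln n+\min\Big\{\frac{Ck}{r}\ln\frac{en}{k},\ en\,e^{-r/C}\Big\}$$
measurements suffice. The excess over $k$ thus decays exponentially in the rank until it reaches order $\ln n$. When $k$ is proportional to $n$, a bounded rank brings $m/k$ arbitrarily close to one. A converse shows that the exponential law is the true worst-case behavior of TSMP. For sublinear sparsity, with $k\gg\ln n$ and $m/k$ bounded away from one, we obtain the exact threshold $\frac r2\left[\frac mk-\ln(1+\frac mk)\right]=\ln\frac nk$. The guarantees are non-asymptotic and extend to Gaussian noise.

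## I. Introduction

Joint sparse recovery asks for a matrix $X_0$ with few nonzero rows, given linear measurements of its columns through a common matrix $\Phi\in\mathbb R^{m\times n}$. It is also called the multiple measurement vector (MMV) problem. Its difficulty depends on the number $k$ of nonzero rows and on the rank $r$ of $X_0$.

### A. The $l_0$ bound and the “k+1” bound

Identifying all such signals with one matrix requires $m\ge 2k-r+1$ [2]. Almost every individual signal, however, is determined by $k+1$ generic measurements [3]. MUSIC attains this smaller bound efficiently when $r=k$ [4]. We ask how quickly a practical method approaches it as the rank grows.

### B. Greedy schemes for approaching the “k+1” bound

Davies and Eldar [2] introduced the rank aware pursuit RA-ORMP, and Lee, Bresler and Junge [5] extended it to noisy data as OSMP. Both select $k$ indices. Kim and Chung [1] proposed TSMP, which selects $m-1$ candidates by the same rule and then prunes them, so that wrong selections need not be fatal.

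Their experiments show the required $m$ falling rapidly toward $k+1$ as $r$ increases. Their main guarantee [1, Theorem VIII.3] does not explain this. Its function $\lambda$ satisfies $\lambda(u)\ge2\sqrt u$, so even without noise it requires $m>16k^2\ln n$ at every rank.

### C. Comparison to other guarantees for the MMV problem

For a fixed signal and a Gaussian matrix, Blanchard and Davies [6] showed that rank aware pursuit succeeds with $O(k+(k/r)\ln n)$ measurements. For fixed $r$, the large-system analysis of Kim, Lee and Ye [7] gives $(2+o(1))(k/r)\ln(n-k)$. These results parallel the single-vector analyses [8], [9]. They exclude every wrong selection, which produces the factor $\ln n$.

Kim, Wang, Nguyen and Shim [10] proved a uniform guarantee for the same selection rule under the restricted isometry condition $\delta_{k+1}<\sqrt r/(\sqrt{k+r/4}+\sqrt{r/4})$. For $r=1$ they also obtained $O(k\ln(n/k))$ measurements by using extra iterations, as Zhang [11] did for orthogonal matching pursuit. None of these bounds brings $m/k$ close to one at bounded rank.

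Message passing does approach $m/k=1$ as the number of columns grows [12], [13]. Those analyses use state evolution in a proportional limit, with a distributional model for the rows. The threshold of Dey and Donoho [13] is a James–Stein minimax risk, which leaves an excess $m-k$ of order $n/r$.

### D. Contributions

- We prove that the unmodified TSMP recovers every fixed row-nondegenerate signal with an excess of $O(ne^{-cr}+\ln n)$ measurements (Theorem V.1).
- We extend the guarantee to Gaussian noise, through an effective rank of the submatrices of $X_0$ (Theorem V.2).
- We prove a converse for TSMP (Theorem V.3). It shows that the decay cannot be faster than exponential. Together with Theorem V.1 it gives the exact threshold for sublinear sparsity, which for fixed $r$ is $(2+o(1))(k/r)\ln(n/k)$.

### E. Organization of this paper

Sections II–IV give the notation, the model and the algorithm. Section V states the results, and Section VI discusses the method and its limits. The proofs are in the appendices.

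## II. Notation

For a matrix $A$, we write $A^*$ for its transpose, $A^\dagger$ for its pseudoinverse, $\mathcal R(A)$ for its range and $\sigma_i(A)$ for its $i$th largest singular value. The submatrices $A_J$ and $A^J$ consist of the columns and the rows indexed by $J$, respectively. The columns of $\Phi$ are $\phi_1,\dots,\phi_n$.

The orthogonal projector onto a subspace $S$ is $P_S$, and $P_\Gamma^\perp:=I-P_{\mathcal R(\Phi_\Gamma)}$. A standard Gaussian matrix has independent $\mathcal N(0,1)$ entries. Constants hidden in $O(\cdot)$ are absolute.

## III. Formulation: MMV problem

We observe
$$Y=\Phi X_0+\sigma_wW,$$
where $\Phi\in\mathbb R^{m\times n}$ and $W\in\mathbb R^{m\times l}$ are independent standard Gaussian matrices. The signal $X_0\in\mathbb R^{n\times l}$ is fixed. It has rank $r$ and row support $\Omega$, with $|\Omega|=k$ and $1\le r\le k<m\le n$. Indices in $\Omega$ are *true* and the others are *false*. The *overhead* is
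$$h:=m-k .$$

**Definition III.1** ([5]). $X_0$ is *row-nondegenerate* if any $r$ of its nonzero rows are linearly independent.

**Definition III.2.** The *effective rank* of a nonempty set $J\subseteq\Omega$ is
$$\rho(J):=\sum_{i:\,\sigma_i(X_0^J)>0}\frac{\sigma_i^2(X_0^J)}{\sigma_i^2(X_0^J)+\sigma_w^2}.$$

Our thresholds involve the function $\psi(x):=\frac12[x-\ln(1+x)]$. It is convex and vanishes at $0$, and it satisfies
$$x/11\le\psi(x)\le x/2,\qquad 0\le\psi'(x)\le 1/2\qquad(x\ge1/2).\tag{1}$$

## IV. Algorithm description

We use TSMP with known sparsity and signal subspace $\mathcal R(Y)$. For an index set $\Gamma$, define the residual subspace and the *score* of a vector $g$ by
$$S_\Gamma:=\mathcal R(P_\Gamma^\perp Y),\qquad s_\Gamma(g):=\frac{\|P_{S_\Gamma}g\|^2}{\|P_\Gamma^\perp g\|^2}\quad(0/0:=0).$$

**Algorithm (TSMP [1]).**

1. *Selection.* Set $\Gamma_0=\emptyset$. For $\tau=0,\dots,m-2$, form $\Gamma_{\tau+1}$ by adding the index $i\notin\Gamma_\tau$ that maximizes $s_{\Gamma_\tau}(\phi_i)$. Ties go to the smallest index. Set $\Omega_c=\Gamma_{m-1}$.
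2. *Pruning.* Let $\hat\Omega$ index the $k$ rows of $\Phi_{\Omega_c}^\dagger Y$ with largest norm. Return $\hat\Omega$ and the least squares fit supported on it.

We write $s_\tau$ for the maximal score at step $\tau$. Almost surely any $m$ columns of $\Phi$ are independent. Without noise, TSMP therefore returns $X_0$ exactly when $\Omega\subseteq\Omega_c$.

## V. Performance guarantee

### A. Sufficient condition in the noiseless case

**Theorem V.1.** For every $\epsilon\in(0,1)$ there are $C,c>0$ with the following property. Let $\sigma_w=0$ and let $X_0$ be row-nondegenerate. Suppose that $x:=m/k$ satisfies
$$r\,\psi(x)\ \ge\ (1+\epsilon)\ln\frac nh+C\ln\frac{em}{h},\qquad h\ge C\ln n.\tag{2}$$
Then TSMP returns $X_0$ with probability at least $1-e^{-ch}$.

*Proof.* See Appendix A.

**Corollary V.1.1.** There are absolute constants $C_0,c>0$ such that the same conclusion holds whenever
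$$m\ \ge\ k+C_0\ln n+\min\Big\{\frac{C_0k}{r}\ln\frac{en}k,\ en\,e^{-r/C_0}\Big\}.$$

*Proof.* Take $\epsilon=1/2$. By (1) and $m\le n$, the first inequality in (2) follows from $rm/k\ge C_0\ln(en/h)$ for large $C_0$. This inequality is immediate if $h\ge en\,e^{-r/C_0}$. If instead $h\ge(C_0k/r)\ln(en/k)$, then
$$C_0\ln\frac{en}h\le C_0\ln\frac{en}k+\frac{C_0k}h\le\frac{rh}k+r=\frac{rm}k.\qquad\blacksquare$$

**Remark V.1.1.** Nothing is assumed about the dynamic range or the conditioning of $X_0$. For any $\beta\in(0,1)$, a rank of order $\ln(en/(\beta k))$ allows recovery from $(1+\beta)k+O(\ln n)$ measurements.

### B. Sufficient condition in the noisy case

**Theorem V.2.** For every $\epsilon\in(0,1)$ there are $C,c,\gamma>0$ with the following property. Let $\sigma_w>0$, $l=r$ and $h\ge20r$. Suppose that some $x\ge1/2$ satisfies (2) and
$$\rho(J)\ \ge\ \max\Big\{\frac12,\ \frac{x\,r|J|}{h+|J|}\Big\}\tag{3}$$
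for all nonempty $J\subseteq\Omega$. Put $t=\lceil\gamma h/(rx)\rceil$. With probability at least $1-e^{-ch}$, both statements below hold.

- $\Omega\subseteq\Gamma_{k+t-1}\subseteq\Omega_c$.
- Pruning applied to the shorter list $\Gamma_{k+t-1}$ returns $\Omega$.

*Proof.* See Appendix A.

**Remark V.2.1.** Let $K\ge1$. Suppose that every nonzero row has norm at least $\sigma_w$, and that $\sigma_r^2(X_0^J)\ge K\sigma_w^2$ whenever $|J|\ge hk/(2rm)$. Then (3) holds with $x=\frac{K}{K+1}\cdot\frac mk$. Indeed, smaller sets only need $\rho(J)\ge1/2$, and larger sets have $\rho(J)\ge rK/(K+1)$. For large $K$, the noisy condition is thus essentially the noiseless one.

**Remark V.2.2.** Some hypothesis relating the noise to the weak rows is unavoidable. Take $r=1$, $k=2$ and nonzero entries $(1,a)$ with $0<a\ll\sigma_w\ll1$. The subspace error is then small with high probability. Yet as $a\to0$ the second true column becomes exchangeable with the false ones, and its limiting probability of selection is at most $m/(n-1)$. A bound on the subspace error alone, as assumed in [1, Theorem VIII.3], therefore cannot suffice.

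### C. Necessary condition and the resulting thresholds

**Theorem V.3.** For every $\epsilon\in(0,1)$ there are $C,c>0$ with the following property. Suppose that $\sigma_w=0$, $n\ge2k$, $\min\{k,h\}\ge Cr$ and
$$r\,\psi(m/k)\ \le\ (1-\epsilon)\ln\frac nh-C.\tag{4}$$
Then there is a row-nondegenerate $X_0$ of rank $r$ with $k$ nonzero rows such that $\mathbb P(\Omega\subseteq\Omega_c)\le e^{-c\min\{k,h\}}$.

*Proof.* See Appendix B.

In the next two corollaries there is no noise and $n\to\infty$. We say that TSMP *succeeds* if its recovery probability tends to one for every sequence of row-nondegenerate signals. It *fails* if this probability tends to zero for some such sequence.

**Corollary V.3.1** (linear sparsity). There is an absolute constant $C_1$ such that the following holds. Fix $r$ and $\alpha,\beta\in(0,1/2]$, and let $k=\lfloor\alpha n\rfloor$ and $h=\lfloor\beta n\rfloor$. TSMP succeeds if $\beta\ge3e^{-r/C_1}$, and fails if $\beta\le\min\{\alpha,e^{-C_1r}\}$.

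*Proof.* The first claim follows from Corollary V.1.1. In the second, $m/k\le2$, $\psi(2)<1/2$ and $\ln(n/h)\ge C_1r$. So (4) holds with $\epsilon=1/2$ when $C_1$ is large. ∎

**Corollary V.3.2** (sublinear sparsity). Suppose that $n/k\to\infty$, $k/\ln n\to\infty$ and $\liminf m/k>1$. Then TSMP
$$\text{succeeds if }\ \liminf\frac{r\psi(m/k)}{\ln(n/k)}>1,\qquad\text{and fails if }\ \limsup\frac{r\psi(m/k)}{\ln(n/k)}<1.$$

*Proof.* The quantity $\ln(em/h)$ is bounded, and $\ln(n/h)-\ln(n/k)$ is bounded above. This gives (2) in the first case. In the second case, (1) gives $rm/k\le11\ln(n/k)$. Hence $\ln(n/h)\ge(1-o(1))\ln(n/k)$ and $r=o(\min\{k,h\})$, and Theorem V.3 applies. ∎

**Remark V.3.1.** For fixed $r$, this threshold is $m=(2+o(1))(k/r)\ln(n/k)$. It is the single-vector threshold of basis pursuit [14], divided by the rank.

## VI. Discussion

### A. Relation to earlier proof techniques

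Bounding the best true score by an average is standard [2], [5], [6]. Tropp and Gilbert [8] exploited the independence of the false columns, and Fletcher and Rangan [9] used a maximal inequality along the path of residuals. In both arguments that independence is used only up to the first wrong selection.

To continue past wrong selections, we track the set of vectors that would have won some earlier step. We show that this set has small Gaussian measure (Lemma C.3) and that its measure controls the number of wrong selections (Lemma C.4). The latter is a binomial analogue of the stopping set identities for Poisson processes [15]. The converse uses the truncated change of measure familiar from strong converses in information theory.

### B. Scope of the results

The probability statements concern a fixed signal. This is necessary for a guarantee below the $l_0$ bound. Theorem V.3 concerns TSMP and does not rule out better algorithms.

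Conditions (2) and (4) have the same leading constant when $\ln(em/h)=o(\ln(n/h))$. For smaller overheads they match only up to a constant factor. In particular, we do not determine the constant in the exponent of Corollary V.3.1. We also leave open the behavior of TSMP for $h=o(\ln n)$.

## VII. Conclusion

Tolerating wrong selections replaces the usual $\ln n$ in the measurement condition by $\ln(n/(m-k))$. The overhead of TSMP consequently decays exponentially in the rank, which agrees with the rapid convergence reported in [1]. It remains to decide whether $r\psi(m/k)=\ln(n/h)$ is also the exact threshold for small overheads. If so, the overhead at linear sparsity would be $n(2/e)^{(1+o(1))r/2}$.

## Appendix A. Proof of Theorems V.1 and V.2

We prove the two theorems together. Without noise, selection depends only on $\mathcal R(Y)$, so we may again assume $l=r$. Put
$$y=rx,\qquad L=\ln(n/h),\qquad M=\ln(em/h).$$
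Set $\eta=\epsilon/200$. Choose $\gamma\le1/400$ small in terms of $\eta$, and then $C$ large in terms of both. The letter $c$ denotes positive constants depending only on $\epsilon$. By (1) and (2),
$$L\le\frac y2,\qquad 1\le M\le\frac y{2C},\qquad r\le2y,\qquad r\psi(x)-L\ge\frac{\epsilon y}{22}\ge9\eta y.\tag{5}$$
In particular, $y$ and $h/\ln n$ are as large as we wish.

Let $t=\lceil\gamma h/y\rceil$. Every integer $0\le f<t$ satisfies $f<\gamma h/y$. Since $v\ln(en/v)$ increases on $(0,n]$,
$$\ln\binom nf\le\frac{\gamma h}{y}\Big(L+\ln\frac{ey}\gamma\Big)\le\gamma h.\tag{6}$$

**Active sets.** For an index set $\Gamma$, write
$$J=\Omega\setminus\Gamma,\qquad j=|J|,\qquad f=|\Gamma\setminus\Omega|,\qquad d=m-|\Gamma|=h+j-f.$$
Call $\Gamma$ *active* if $f<t$ and, in addition, $j>r$ in the noiseless case or $j\ge1$ in the noisy case. Almost surely, every active set satisfies
$$\dim S_\Gamma=r,\qquad d\ge(1-\gamma)(h+j),\qquad d-r\ge h/3.\tag{7}$$
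Inequality (3) holds for every active set. In the noiseless case this follows from $\rho(J)=r$ and $j/(h+j)\le k/m$.

Let $N$ be the first time at which $\Gamma_N$ is not active, so that $N\le k+t-1\le m-1$. Let $f_\tau$ and $d_\tau$ be the values of $f$ and $d$ for $\Gamma_\tau$. Define the *explored region*
$$E_\tau=\bigcup_{a<\tau}\{g\in\mathbb R^m:\ s_{\Gamma_a}(g)>s_a\},$$
and let $\mu$ be the standard Gaussian measure on $\mathbb R^m$.

**Few false indices are selected.** By Lemmas C.1–C.3, with probability at least $1-e^{-ch}$,
$$\mu(E_N)\le p:=e^{-\eta^2h/13}+e^{-r\psi(x)+6\eta y}.\tag{8}$$
We have $n/t\le\min\{n,\,ye^L/\gamma\}$. Together with (5) and $h\ge C\ln n$, this gives
$$e^2np/t\le e^{-c\min\{y,h\}}.$$
Also $t\min\{y,h\}\ge\gamma h$. Lemma C.4 now yields
$$\mathbb P\big(f_N=t,\ \mu(E_N)\le p\big)\le(e^2np/t)^t\le e^{-ch}.$$
Hence $f_N<t$ with probability at least $1-e^{-ch}$.

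**The noiseless case.** If $f_N<t$, at most $r$ true indices remain at time $N$. Whenever $j\le r$, row-nondegeneracy gives $S_\Gamma=\mathcal R(P_\Gamma^\perp\Phi_J)$, so every remaining true index has score one. Every false index has score less than one, because any $k+t\le m$ columns are independent. The remaining true indices are therefore selected next, and $\Omega\subseteq\Gamma_{k+t-1}\subseteq\Omega_c$. This proves Theorem V.1.

**The noisy case.** Here $f_N<t$ directly gives $\Omega\subseteq\Gamma_N\subseteq\Gamma_{k+t-1}$.

For the pruning step, fix $\Lambda\supseteq\Omega$ of size $k+t-1$. Then
$$\Phi_\Lambda^\dagger Y=X_0^\Lambda+\sigma_w\Phi_\Lambda^\dagger W.$$
The $i$th row of $\Phi_\Lambda^\dagger$ has norm equal to the reciprocal of the distance from $\phi_i$ to the span of the other columns of $\Phi_\Lambda$. So each row of $\Phi_\Lambda^\dagger W$ has squared norm distributed as $\chi_r^2/\chi^2_{h-t+2}$.

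By (F4) below and $r\le h/20$, the events $\chi^2_r>h/10$ and $\chi^2_{h-t+2}<h/2$ each have probability at most $e^{-h/200}$. By (6), there are at most $me^{\gamma h}$ pairs $(\Lambda,i)$. Thus, with probability at least $1-e^{-ch}$, every error row has norm at most $\sigma_w/\sqrt5<\sigma_w/2$, for all $\Lambda$ simultaneously.

Condition (3) for singletons implies that every true row has norm at least $\sigma_w$. The $k$ largest fitted rows are therefore the true ones. This proves Theorem V.2. ∎

## Appendix B. Proof of Theorem V.3

Choose $\eta$ small in terms of $\epsilon$, then $\gamma\le\eta^2/200$ small in terms of $\eta$, and finally $C$ large. Put
$$L=\ln(n/h),\quad j=\min\{k,\lceil h/\eta\rceil\},\quad d=j+h,\quad x=d/j,\quad q=\lceil\gamma j\rceil.$$
Then $j\ge\min\{k,h\}\ge Cr$, $q\le\min\{2\gamma j,h\}$ and $m/k\le x\le(1+\eta)m/k$. By (1) and (4),
$$L\ge C,\qquad r(1+x)=O(L),\qquad r\psi(x)\le(1-\epsilon+O(\eta))L.\tag{9}$$

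We first treat a reduced problem with $d$ measurements, $j$ true columns and $n-k$ false columns. Let $\mathcal S$ be the event that all its true indices are selected within $d-1$ steps.

**Step 1: a random signal.** Draw the rows of $X\in\mathbb R^{j\times r}$ independently from $\mathcal N(0,I_r)$, conditioned to have squared norm in $[r,(1+\eta)r]$. The conditioning event has positive probability for each $r$, and this probability tends to $1/2$ as $r\to\infty$. It is therefore at least $1/K$ for some $K=K(\eta)$.

For a set $T$ of $q$ true indices, run the selection stage with the same $Y$, but allow only the columns in $T$ and the false columns. Let $\mathcal A_T$ be the event that this run selects all of $T$ within $h+q-1$ steps.

On $\mathcal S$, at most $h-1$ false indices are selected. So $\mathcal A_T$ occurs when $T$ consists of the first $q$ true selections, and
$$\mathbb P(\mathcal S)\le\binom jq\max_T\mathbb P(\mathcal A_T)\le(e/\gamma)^q\max_T\mathbb P(\mathcal A_T).\tag{10}$$

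Fix $T$. Let $X'$ consist of the other $j-q$ rows, and put $\Xi=X'^*X'$. These rows are rotation invariant with norm at most $\sqrt{2r}$, so their subgaussian norm is $O(1)$. Their covariance is $aI_r$ with $a\in[1,1+\eta]$. By (F2), the eigenvalues of $\Xi$ lie in $[(1-2\eta)j,(1+2\eta)j]$, except with probability $2e^{-c_\eta j}$. Here $c_\eta>0$ depends only on $\eta$.

Condition on such an $X'$. We may replace $Y$ by
$$\tilde Y=Y\Xi^{-1/2}=\Phi_TX^T\Xi^{-1/2}+Z,$$
which has the same range. The matrix $Z$ is standard Gaussian and independent of $\Phi_T$, of the rows $X^T$, and of the false columns.

**Step 2: a null law.** Let $\mathbb Q$ be the law under which $\tilde Y$, $\Phi_T$ and the false columns are independent and standard Gaussian. In each of the first $h+q-1$ steps, the remaining dimension is at least $j-q+2>r$, so almost surely there are no ties. By exchangeability, the selected set is uniformly distributed. Thus
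$$\mathbb Q(\mathcal A_T)\le\Big(\frac{h+q}{n-k+q}\Big)^q\le(4e^{-L})^q.\tag{11}$$

**Step 3: change of measure.** Let $\mathcal T$ be the event that the squared singular values of $\Phi_T$ lie in $[(1-\eta)d,(1+\eta)d]$ and that
$$\|P_{\mathcal R(\Phi_T)}\tilde Y\|_F^2\le q\,[\,r(1+x)+C_2\eta L\,],$$
where $C_2$ is a large absolute constant.

By (F2), the first requirement fails with probability at most $2e^{-c_\eta j}$, after decreasing $c_\eta$ if necessary. Suppose it holds, and condition on $\Phi_T$ and $X^T$. The projected matrix is then a Gaussian vector in dimension $qr$ with identity covariance. Its mean has squared norm at most $(1+O(\eta))qrx$. Applying (F1) with $u=\eta\sqrt{qL}$, and using (9), gives
$$\mathbb P(\mathcal T^c)\le2e^{-c_\eta j}+e^{-\eta^2qL/2}.$$

The density of $X^T$ is at most $K^q$ times the standard Gaussian density. Suppose for the moment that $X^T$ were standard Gaussian. Given $\Phi_T$, the coordinates of $P_{\mathcal R(\Phi_T)}\tilde Y$ along the left singular vectors of $\Phi_T$ and the eigenvectors of $\Xi$ would be independent centered Gaussians. Their variances would be
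$$1+\frac{\sigma_a^2(\Phi_T)}{\sigma_b(\Xi)}=1+(1+O(\eta))x\qquad(a\le q,\ b\le r).$$
The remaining coordinates of $\tilde Y$ would be independent standard Gaussians. Hence on $\mathcal T$,
$$
\begin{aligned}
\ln\frac{d\mathbb P}{d\mathbb Q}&\le q\ln K-\frac{qr}2\ln(1+x)+\frac{x}{2(1+x)}\,qr(1+x)+O(\eta qL)\\
&=q\,[\ln K+r\psi(x)+O(\eta L)]\ \le\ q(1-\epsilon/2)L.
\end{aligned}
$$
Combining this with (10) and (11),
$$\mathbb P(\mathcal S)\le(e/\gamma)^q\Big[(4e^{-\epsilon L/2})^q+e^{-\eta^2qL/2}+4e^{-c_\eta j}\Big].$$
Choose $\gamma$ so that $2\gamma\ln(e/\gamma)\le c_\eta/2$, and then take $C$ large. The right side is at most $\frac12e^{-cj}$. Since $X$ is almost surely row-nondegenerate, we can fix a row-nondegenerate realization with $\mathbb P(\mathcal S\mid X)\le\frac12e^{-cj}$. If $j=k$, the proof is complete.

**Step 4: adding the other rows.** Suppose $j<k$. Split $\Omega$ into $\Omega_0=\{1,\dots,k-j\}$ and a set $\Omega_1$ of size $j$. Set $X_0^{\Omega_1}=X$, and let row $i\in\Omega_0$ be $R^iv_i^*$, where $R>1$. Choose the vectors $v_i$ generically, so that $X_0$ is row-nondegenerate for every $R$.

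Fix $\Gamma\subsetneq\Omega_0$, and let $i$ be the largest index in $\Omega_0\setminus\Gamma$. As $R\to\infty$,
$$P_\Gamma^\perp Yv_i/(R^i\|v_i\|^2)\to P_\Gamma^\perp\phi_i,$$
so $s_\Gamma(\phi_i)\to1$.

On the other hand, $S_\Gamma\subseteq P_\Gamma^\perp H$, where $H=\mathcal R(\Phi_{\Omega_0})+\mathcal R(\Phi_{\Omega_1}X)$ does not depend on $R$. Almost surely $H$ contains no column indexed outside $\Omega_0$. For false columns this follows from $k<m$. For $\Omega_1$ it holds because $\mathcal R(X)$ contains no coordinate vector, by row-nondegeneracy and $j>r$. The scores of these columns are therefore bounded away from one, uniformly in $R$.

Consequently $\mathbb P(\Gamma_{k-j}=\Omega_0)\to1$ as $R\to\infty$. On this event, the remaining $d-1$ steps are exactly those of the reduced problem for the columns $P^\perp_{\Omega_0}\phi_i$, $i\notin\Omega_0$. These are independent standard Gaussian vectors in a $d$-dimensional space. For large $R$ we obtain $\mathbb P(\Omega\subseteq\Omega_c)\le e^{-cj}$. ∎

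## Appendix C. Proof of lemmas

We use the following standard facts.

- **(F1)** Let $F\ge0$ be a 1-Lipschitz function of a standard Gaussian vector. The events $F>\sqrt{\mathbb EF^2}+u$ and $F<\sqrt{\mathbb EF^2}-u-1$ each have probability at most $e^{-u^2/2}$. This is Gaussian concentration together with $\operatorname{Var}F\le1$.
- **(F2)** Let an $a\times b$ matrix, $a\ge b$, have independent isotropic subgaussian rows. With probability at least $1-2e^{-c'u^2}$, its singular values are within $C'\sqrt b+u$ of $\sqrt a$. The constants depend only on the subgaussian norm. For a standard Gaussian matrix, $C'=1$ and $c'=1/2$ [16, Corollary 5.35 and Theorem 5.39].
- **(F3)** If $G$ is $a\times b$ standard Gaussian with $a\ge b\ge2$, then for all $\xi>0$, $\mathbb P\big(\sigma_b(G)\le\xi\frac{a-b+1}{e\sqrt a}\big)\le\xi^{a-b+1}$ ([17]; see [18, Proposition A.3]).
- **(F4)** For $0<\eta<1$, $\mathbb P(\chi_a^2\le(1-\eta)a)\le e^{-\eta^2a/4}$. For $0\le\vartheta<1/2$, $\mathbb P(\chi^2_a>z)\le e^{-\vartheta z}(1-2\vartheta)^{-a/2}$.

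The lemmas below use the setting of Appendix A.

**Lemma C.1.** With probability at least $1-e^{-ch}$, for every active $\Gamma$ the score $s=\max_{i\in J}s_\Gamma(\phi_i)$ satisfies
$$(d-r)\frac{s}{1-s}\ge(1-\eta)(r+y).$$

*Proof.* Fix $(j,f)$, and put
$$w=\max\{j,\ h/(2y)\},\qquad\omega=w\min\{y,h\}\ge h/2.$$
We first count the sets $\Gamma$ with these parameters. By (5),
$$\ln\binom kj\le w\ln\frac{em}w\le w(M+\ln2y)\le\gamma wy.$$
Also $\ln\binom kj\le w\ln n\le\gamma wh$. By (6), $\ln\binom nf\le\gamma h\le2\gamma wy$. Since $f\le2\gamma w$, we also have $\ln\binom nf\le f\ln n\le2\gamma wh$. There are therefore at most $e^{3\gamma\omega}$ such sets.

Fix one of them, write $\rho=\rho(J)$, and condition on $\Phi_\Gamma$. Identify the range of $P_\Gamma^\perp$ with $\mathbb R^d$. Then $G=P_\Gamma^\perp[\Phi_J,W]$ is a $d\times(j+r)$ standard Gaussian matrix. The matrix
$$U=\begin{bmatrix}X_0^J\\ \sigma_wI_r\end{bmatrix}\big((X_0^J)^*X_0^J+\sigma_w^2I_r\big)^{-1/2}$$
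has orthonormal columns, and its top $j\times r$ block $V$ has $\|V\|_F^2=\rho$.

The matrix $Z=GU$ is standard Gaussian and has range $S=S_\Gamma$. It is independent of $G(I-UU^*)$. We may therefore write
$$P_\Gamma^\perp\Phi_J=ZV^*+G'D,\qquad D=(I_j-VV^*)^{1/2},$$
where $G'$ is standard Gaussian and independent of $Z$. Define
$$A=\|ZV^*+P_SG'D\|_F^2,\qquad B=\|(I-P_S)G'D\|_F^2.$$
These are the total energies of the projected true columns inside and outside $S$. Some column has an energy ratio of at least $A/B$, so $s/(1-s)\ge A/B$.

Put $v=j-\rho\in[0,w]$. Then
$$\mathbb E\|ZV^*\|_F^2=d\rho,\qquad\mathbb E[A\mid Z]=\|ZV^*\|_F^2+rv,\qquad\mathbb E[B\mid Z]=(d-r)v.$$
Take $u=\sqrt{8\gamma\omega}\ge1$. Since $\|V\|,\|D\|\le1$, (F1) applies to $\|ZV^*\|_F$ and, given $Z$, to $\sqrt A$ and $\sqrt B$. Except with probability $3e^{-4\gamma\omega}$,
$$\sqrt A\ge\sqrt{d\rho+rv}-4u,\qquad\sqrt B\le\sqrt{(d-r)v}+u.$$

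By (3) and (7), $d\rho\ge(1-\gamma)yw$. Moreover, $u^2\le8\gamma yw$ and $u^2\le24\gamma(d-r)w$. Therefore
$$A\ge(1-O(\sqrt\gamma))(yw+rv),\qquad\frac B{d-r}\le v+O(\sqrt\gamma)\,w.$$
Since $v\le w$ and $r+y\le3y$, the second bound gives
$$(r+y)\frac B{d-r}\le(1+O(\sqrt\gamma))(yw+rv).$$
For small $\gamma$, the claimed inequality follows. A union bound over the sets and over at most $n^2$ pairs $(j,f)$ gives a failure probability of at most $3n^2e^{-\gamma h/2}\le e^{-ch}$. ∎

**Lemma C.2.** With probability at least $1-e^{-ch}$, every $\Lambda\supseteq\Omega$ with $|\Lambda|=k+t$ satisfies
$$\sigma_1^2(\Phi_\Lambda)\le\kappa\,\sigma_{k+t}^2(\Phi_\Lambda),\qquad\kappa:=e^{\eta y}.$$

*Proof.* By (6), there are at most $ne^{\gamma h}\le e^h$ such sets. For each of them, $m-|\Lambda|+1\ge h/2$. By (F2) and (F3),
$$\sigma_1(\Phi_\Lambda)\le2\sqrt{ym},\qquad\sigma_{k+t}(\Phi_\Lambda)\ge e^{-\eta y/4}\frac h{2e\sqrt m},$$
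except with probability $2e^{-ym/2}+e^{-\eta yh/8}\le e^{-2h}$. The squared ratio is then at most $16y\,e^{2M+\eta y/2}$, which is at most $e^{\eta y}$ by (5). ∎

**Lemma C.3.** If the conclusions of Lemmas C.1 and C.2 hold, then so does (8).

*Proof.* Fix $\Phi$ and $W$, so that the whole run is fixed, and let $g\sim\mu$. Abbreviate $P_\tau^\perp=P_{\Gamma_\tau}^\perp$ and $S_\tau=S_{\Gamma_\tau}$. Steps with $s_\tau=1$ contribute nothing to $E_N$. For the other steps $\tau<N$, Lemma C.1 gives
$$\lambda_\tau:=(d_\tau-r)\frac{s_\tau}{1-s_\tau}\ge\lambda_*:=(1-\eta)(r+y).$$

By (F4) and (7), except with probability $me^{-\eta^2h/12}\le e^{-\eta^2h/13}$,
$$\|(P_\tau^\perp-P_{S_\tau})g\|^2\ge(1-\eta)(d_\tau-r)\quad\text{for all }\tau<N.$$
On this event, $g\in E_N$ implies that for some $\tau<N$,
$$\|P_{S_\tau}g\|^2>(1-\eta)\lambda_\tau.\tag{12}$$
A union bound over single steps would cost a factor of order $k$. We instead group the steps into windows in which the residual subspace barely moves.

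*Stability after a small score.* Let $a\le\tau<N$, and let $U$ be an orthonormal basis of $S_a$. The operator $P_a^\perp-P_\tau^\perp$ projects onto the range of $F=P_a^\perp\Phi_{\Gamma_\tau\setminus\Gamma_a}$. Choose $\Lambda\supseteq\Gamma_\tau$ as in Lemma C.2.

For every vector $z$, we have $Fz=\Phi_\Lambda z'$ for some extension $z'$ of $z$. Hence $\|Fz\|\ge\sigma_{k+t}(\Phi_\Lambda)\|z\|$. Since $s_a$ is the maximal score, each column $b$ of $F$ satisfies $\|U^*b\|^2\le s_a\sigma_1^2(\Phi_\Lambda)$. Thus
$$\|(P_a^\perp-P_\tau^\perp)U\|_F^2\le\frac{\|F^*U\|_F^2}{\sigma^2_{k+t}(\Phi_\Lambda)}\le\kappa(\tau-a)s_a.\tag{13}$$

*One window.* Fix an integer $\nu\ge0$, put $\lambda=\lambda_*+\nu$, and consider the times with $\lambda_\tau\in[\lambda,\lambda+1)$. By (7), they satisfy $s_\tau\le6\lambda/h$. Cover them greedily by windows $[a,\,a+\eta h/(6\kappa\lambda)]$, each starting at such a time. The number of windows is at most
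$$1+\frac{6\kappa\lambda m}{\eta h}\le\frac{7\kappa\lambda e^M}{\eta}.$$

Within a window, (13) gives $U^*P_\tau^\perp U\succeq(1-\eta)I_r$. Since $S_\tau=\mathcal R(P_\tau^\perp U)$, inequality (12) at one of the times under consideration implies
$$\|U^*P_\tau^\perp g\|^2>(1-\eta)^2\lambda.$$
Read backward in $\tau$, the vectors $U^*P_\tau^\perp g$ are partial sums of independent symmetric vectors. The last sum is $U^*g\sim\mathcal N(0,I_r)$. By Lévy's maximal inequality, the window contributes probability at most $2\,\mathbb P(\chi_r^2>(1-\eta)^2\lambda)$.

*Summation.* Apply (F4) with $\vartheta=\frac x{2(1+x)}\in[\frac16,\frac12)$. This gives
$$\mathbb P(\chi_r^2>z)\le e^{-r\psi(x)-\vartheta(z-r-y)}.$$
For $z=(1-\eta)^2\lambda$ we have $z-r-y\ge-9\eta y+\nu/2$. Summing over the windows and over $\nu$ gives at most
$$\sum_{\nu\ge0}\frac{14(3y+\nu)}{\eta}\,e^{\eta y+M}\,e^{-r\psi(x)+4.5\eta y-\nu/12}\le e^{-r\psi(x)+6\eta y},$$
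where the last step uses (5) and the choice of $C$. ∎

**Lemma C.4.** If $0<p\le1/2$ and $np\le t$, then
$$\mathbb P\big(f_N=t,\ \mu(E_N)\le p\big)\le(e^2np/t)^t.$$

*Proof.* Let $\mathcal F_\tau$ be generated by $\Phi_\Omega$, $W$, and the first $\tau$ selected indices together with their columns. It determines $E_\tau$, and $N$ is a stopping time. By (7), the score of an independent Gaussian vector at an active set has a nondegenerate beta distribution. In particular, it has no atoms.

Fix a sequence of $\tau$ selections made from active sets, and condition on $\Phi_\Omega$, $W$ and the columns in the sequence. Up to a null set, the algorithm follows this sequence exactly when two requirements hold. The first involves only the conditioned variables. The second is that each unselected false column lies outside $E_\tau$. Given $\mathcal F_\tau$ and $\tau<N$, the $n'$ unselected false columns are therefore independent with law $\mu(\cdot\mid E_\tau^c)$, where $1\le n'\le n$.

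Let $H$ be the distribution function of $s_{\Gamma_\tau}(g)$ under this law. It is continuous. Let $s'$ and $s''$ be the best false and the best true score, and put
$$\xi=-\ln H(s'),\qquad b=-\ln H(s'')\in[0,\infty].$$
Then $b$ is $\mathcal F_\tau$-measurable. Since $H(s')$ is the maximum of $n'$ independent uniform variables, $\xi$ is exponential with rate $n'$. Almost surely, a false index is selected exactly when $\xi<b$, and
$$1-\mu(E_{\tau+1})=(1-\mu(E_\tau))\,e^{-\min\{\xi,b\}}.$$

For $\theta\ge1$,
$$\mathbb E\Big[\theta^{\mathbf 1\{\xi<b\}}e^{-(\theta-1)n'\min\{\xi,b\}}\ \Big|\ \mathcal F_\tau\Big]=\int_0^b\theta n'e^{-\theta n'z}\,dz+e^{-\theta n'b}=1.$$
Since $n'\le n$, the process $\theta^{f_\tau}(1-\mu(E_\tau))^{(\theta-1)n}$, stopped at $N$, is a nonnegative supermartingale starting at one. On the event in the lemma, its final value is at least $\theta^te^{-2\theta np}$. Markov's inequality with $\theta=t/(np)$ completes the proof. ∎
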